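# A Sharp Hadamard Bound for D-Optimality of Zero-One Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen Hadamard's bound on $\det(X^TX)$ for zero-one matrices $X$ having at least as many rows as columns. The new bound depends only on the column sums and the number of rows, and we determine all cases of equality. We deduce that (*i*) a direct sum of Steiner systems with common parameters is D-optimal among all zero-one designs of the same dimensions having no more ones, and (*ii*) a square zero-one matrix with positive row sums $k_i$ satisfies
$$|\det X|\le\prod_i\Big(k_i\,(k_i-1)^{k_i(k_i-1)/2}\Big)^{1/(k_i^2-k_i+1)},$$
whatever its column sums may be. The latter is a determinantal counterpart of Brègman's inequality for permanents, and every direct sum of projective planes attains it.

KEY WORDS AND PHRASES: D-optimal; Hadamard's inequality; Zero-one matrix; Steiner system; Projective plane; Weighing design.

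## 1. Introduction.

Suppose that $m$ parameters, forming a column vector $\beta$, are to be estimated from $s\ge m$ runs. Run $i$ returns $x_i\beta+\epsilon_i$, where the design point $x_i$ lies in $\{0,1\}^m$ and the errors are uncorrelated, with mean zero and a common variance. Let $X$ be the $s\times m$ matrix with rows $x_i$, and let $D:=X^TX$. A design is *D-optimal* within a class if it maximizes $\det D$ over that class. We are concerned with sparse designs. They arise when a balance holds only a few objects, when a genetic cross involves only two lines, or when each use of a factor has a cost.

If $X$ has column sums $c_1,\dots,c_m$, then Hadamard's inequality gives $\det D\le\prod_j c_j$. Equality requires orthogonal columns. Zero-one columns are orthogonal only when their supports are disjoint, which needs $s\ge\sum_jc_j$. We ask what should replace Hadamard's bound when fewer runs are available.

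Ko, Lee and Wayne (1998) sought bounds that prove a design to be D-optimal, and they compared a spectral bound with the Hadamard bound of Welch (1982). Their NP-hardness proof contains a third bound, which is exact. When $s=m$ is a multiple of three and every design point has two ones, $\det D\le4^{m/3}$, with equality only for disjoint triangles. That observation is our starting point.

Unrestricted zero-one designs were studied by Jacroux and Notz (1983). For points with two ones, Mukerjee (1997) showed that disjoint unions of equal complete graphs are E-optimal, and that they are D-optimal in the saturated case. For square matrices with a given number of ones, Ryser (1956) gave a bound that is attained by symmetric block designs, but it cannot be attained by large sparse matrices. Bruhn and Rautenbach (2018) conjectured that $2m$ ones allow a determinant of at most $2^{m/3}$, and that $3m$ ones allow at most $24^{m/7}\approx1.5746^m$. Following work of Shitov (2018), Araujo, Balogh and Wang (2022) proved the bound $2^{n/3}$ for $m+n$ ones. This settles the first conjecture and gives $2^{2m/3}\approx1.5874^m$ for the second. Scheinerman (2019) improved Hadamard's bound exponentially for each fixed row sum $k\ge3$ and asked for the true growth rate; see also Semonsen (2020). For permanents, the sharp bound in terms of row sums is that of Brègman (1973).

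To state our bound, let $\ell(y):=y\log(1/y)/(1-y)$ for $0<y<1$, and let $\ell(1):=1$. Put $\phi(1,1):=0$ and
$$\phi(c,\xi):=\log(c-1)+\frac1{c-1}\,\ell\Big(\frac{(c-1)\xi}{c^2}\Big)\qquad(c>1,\ 1\le\xi\le c).$$
We prove that every zero-one design with positive column sums satisfies
$$\log\det D\le\mathcal B(c_1,\dots,c_m;s):=\max\Big\{\sum_{j=1}^m\phi(c_j,\xi_j)\ :\ 1\le\xi_j\le c_j,\ \sum_{j=1}^m\xi_j\le s\Big\}.$$
One may think of $\xi_j$ as the share of the runs allotted to parameter $j$. The maximization is separable and concave. Since $\phi(c,c)=\log c$, the bound equals Hadamard's when $s\ge\sum_jc_j$, and it is strictly smaller otherwise.

A *Steiner system* $S(2,k,v)$, with $v>k\ge2$, is a family of $k$-subsets of a $v$-set that covers every pair exactly once. We identify it with its incidence matrix, which has one row for each subset. This matrix has column sums $r=(v-1)/(k-1)$, it has $vr/k\ge v$ rows, and its $D$ is $(r-1)I$ plus the all-ones matrix. Hence
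$$\det D=rk(r-1)^{v-1}=\exp\big(v\,\phi(r,r/k)\big).\tag{1}$$
The square Steiner systems are the *projective planes*, of order $k-1$. We count the triangle as the plane of order one.

In Section 2, we bound the determinant of a nonnegative positive-definite matrix in terms of its pattern of nonzero entries. In Section 3, we apply that inequality to a rescaling of $D$, obtaining the bound $\mathcal B$, its cases of equality, and the row-sum inequality of the abstract. In Section 4, we fix only the total number of ones and prove that direct sums of Steiner systems with common parameters are D-optimal. The second conjecture of Bruhn and Rautenbach is a special case. In Section 5, we consider selection from a list of candidate points. The proofs use a few numerical constants, all of which are values of explicit elementary expressions.

## 2. A Spectral Inequality.

For $0<y\le1$ and $0\le t\le1$, let
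$$p_t(y):=t+(1-t)y,\qquad b_t(y):=y/p_t(y).$$
The function $b_t$ is nondecreasing and concave, with values in $(0,1]$. All integrals below are over $0\le t\le1$. Direct integration gives
$$\ell(y)=\int b_t\,dt,\qquad \ell'(y)=\frac{\log(1/y)-1+y}{(1-y)^2}=\int\frac{1-t}{p_t}\,dt,\qquad \ell''(y)=-\int\frac{(1-t)^2}{p_t^2}\,dt.\tag{2}$$
So $\ell$ is strictly increasing and strictly concave. Moreover,
$$y\ell'(y)=\int(1-t)b_t\,dt\quad\text{is increasing and at most }\tfrac12.\tag{3}$$
In particular, $\phi(c,\cdot)$ is strictly increasing and strictly concave, and
$$\log(c-1)<\phi(c,\xi)\le\log c.\tag{4}$$

If $y=1/(1+a)$, then $b_t=1/(1+ta)$, so that $tab_t=1-b_t$. The derivative of $t^2b_t$ with respect to $t$ is $t(b_t+b_t^2)$. It follows that
$$\int t(b_t+b_t^2)\,dt=y,\qquad \int ta\,b_t^2\,dt=\ell(y)-y.\tag{5}$$
We define a symmetric function $\kappa$ by
$$\kappa(y,y'):=\int t\,b_t(y)\big(1+b_t(y')\big)\,dt\qquad(y'\le y).$$
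By (5), $\kappa(y,y)=y$.

It is a familiar idea to bound a determinant using two moments and an upper limit on the spectrum; see Cheng and Bailey (1991) and Bai and Golub (1997). Our first lemma is a local version, in which each index has its own limit.

**Lemma 2.1.** Let $A$ be a symmetric positive-definite matrix of order $m$ with nonnegative entries, and let $u_1,\dots,u_m>0$. Put
$$N_j:=\{l:A_{jl}>0\},\qquad a_j:=\sum_{l\in N_j}u_l,\qquad y_j:=\frac1{1+a_j}.$$
Then
$$\log\det A\le\sum_j\big(u_j\ell(y_j)-\log u_j-1\big)+\sum_ju_jA_{jj}-\sum_{j,l}u_ju_l\,\kappa(y_j,y_l)A_{jl}.$$
If equality holds, then $N_j=N_l$ whenever $l\in N_j$ and $a_j=a_l$.

*Proof:* Let $P_{jl}:=\sqrt{u_ju_l}\,A_{jl}$, $M:=P-I$ and $P_t:=I+tM$. Each $P_t$ is positive definite and has nonnegative entries. Applying the identity $\log(1+\theta)=\theta-\int t\theta^2/(1+t\theta)\,dt$ to the eigenvalues of $M$, we get
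$$\log\det P=\operatorname{tr}M-\int t\,\operatorname{tr}(MP_t^{-1}M)\,dt.\tag{6}$$
Fix $t$, and write $b_j:=b_t(y_j)$. Let $\Gamma_{jl}:=b_j\sqrt{u_ju_l}$ for $l\in N_j$, and let $\Gamma_{jl}:=0$ otherwise. Expanding the squared Frobenius norm of $P_t^{-1/2}M-P_t^{1/2}\Gamma$ gives
$$\operatorname{tr}(MP_t^{-1}M)\ge2\operatorname{tr}(\Gamma^TM)-\operatorname{tr}(P_t\Gamma\Gamma^T).$$
Also,
$$(\Gamma\Gamma^T)_{jl}=b_jb_l\sqrt{u_ju_l}\sum_{n\in N_j\cap N_l}u_n\le b_jb_l\sqrt{u_ju_l}\,\min\{a_j,a_l\}.\tag{7}$$
Because $P_t$ has nonnegative entries, we obtain
$$\operatorname{tr}(MP_t^{-1}M)\ge\sum_{j,l}M_{jl}\sqrt{u_ju_l}\,\big(b_j+b_l-tb_jb_l\min\{a_j,a_l\}\big)-\sum_ju_ja_jb_j^2.$$
If $a_j\le a_l$, then the expression in parentheses equals $b_j(1+b_l)$. We multiply by $t$, integrate, and use (5):
$$\begin{aligned}\int t\,\operatorname{tr}(MP_t^{-1}M)\,dt&\ge\sum_{j,l}M_{jl}\sqrt{u_ju_l}\,\kappa(y_j,y_l)-\sum_ju_j\big(\ell(y_j)-y_j\big)\\&=\sum_{j,l}u_ju_l\,\kappa(y_j,y_l)A_{jl}-\sum_ju_j\ell(y_j).\end{aligned}$$
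Substitution in (6) proves the inequality. Equality forces equality in (7) whenever $A_{jl}>0$, which gives the last assertion. ■

When $y\ne y'$, the number $\kappa(y,y')$ exceeds the average of $y$ and $y'$. This surplus will pay for the irregularity of a design. Define
$$\sigma(y,y'):=2\kappa(y,y')-y-y',\qquad\gamma(y):=\int\frac{t^2}{p_t(y)^2}\,dt.$$
The function $\gamma$ is decreasing, with
$$\gamma(\tfrac14)=\tfrac{16}{27}\big(\tfrac{15}4-2\log4\big)\approx0.57921,\qquad\gamma(\tfrac12)=6-8\log2\approx0.45482,\qquad\gamma(1)=\tfrac13.$$

**Lemma 2.2.** For fixed $y'\in(0,1]$, the function $\sigma(\cdot,y')$ is concave on $[y',1]$. For $y$ in this interval and $\Delta:=y-y'$,
$$\sigma(y,y')\ge\gamma(y)\,\Delta(1-\Delta).$$

*Proof:* Concavity follows from that of $b_t$. Write $p:=p_t(y)$, $p':=p_t(y')$ and $d:=b_t(y)-b_t(y')=t\Delta/(pp')$. By (5), $\sigma=\int t\,d(1-d)\,dt$. Since $p=p'+(1-t)\Delta$ and $p'\ge t$,
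$$pp'-t\Delta-(1-\Delta)p'^2=\Delta(p'-t)(p'+1)\ge0.$$
Hence $d(1-d)\ge t\Delta(1-\Delta)/p^2$, and we integrate. ■

## 3. Upper Bounds.

We will apply Lemma 2.1 after scaling the rows and the columns of $X$. An extra share of the runs is worth more to a light column than to a heavy one, and the column scaling is chosen to offset this difference.

For $c\ge2$, let
$$\eta_c:=\frac{c-1}{c^2},\qquad\mu_c:=\frac{\partial\phi}{\partial\xi}(c,1)=\frac{\ell'(\eta_c)}{c^2}=\frac{\eta_c\ell'(\eta_c)}{c-1},\qquad z_c:=e^{-\mu_c/2}.$$
Both $\eta_c$ and, by (3), $\mu_c$ decrease to zero. The first values are as follows.

| $c$ | $\eta_c$ | $\mu_c$ | $z_c$ | $\phi(c,1)$ |
|---|---|---|---|---|
| 2 | 1/4 | 0.28280 | 0.86814 | 0.46210 |
| 3 | 2/9 | 0.13340 | 0.93547 | 0.90802 |
| 4 | 3/16 | 0.08156 | 0.96004 | 1.22738 |
| 5 | 4/25 | 0.05627 | 0.97226 | 1.47356 |

We define a continuous function $z$ on $(0,1]$. It takes the value $z_c$ at $\eta_c$ for each integer $c\ge2$, and it is linear between consecutive such points. It has slope $0.04$ on $[\frac14,\frac12]$, and it is constant on $[\frac12,1]$. Let $\mu(y):=-2\log z(y)$. Thus $z_2\le z<1$, the function $\mu$ increases on $(0,\frac14]$, and $\mu_3<\mu\le\mu_2$ on $[\frac14,1]$.

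**Lemma 3.1.** (*i*) We have $\mu(y)\le1.14\,y$ for all $y$, and $\mu(y)\le y$ for $y\le\frac3{16}$.

(*ii*) If $y'<y\le\frac14$ and $\Delta:=y-y'$, then
$$z(y')-z(y)\le\min\{2.43\Delta,\ 0.051+0.66\Delta,\ 0.132\}.$$

*Proof:* We have $\mu_2/\eta_2<1.14$. By (3), $\mu_c/\eta_c\le c^2/(2(c-1)^2)$, which is $9/8$ for $c=3$ and less than $1$ for $c\ge4$. Since $\mu$ is convex between consecutive points $\eta_c$ and never exceeds $\mu_2$, (*i*) follows.

The absolute slope of $z$ is approximately $2.424$ on $[\eta_3,\eta_2]$ and $0.707$ on $[\eta_4,\eta_3]$. For real $c\ge4$,
$$0\le\frac{d\mu_c}{d\eta_c}=\frac{\ell''(\eta_c)}{c^2}+\frac{2\ell'(\eta_c)}{c-2}\le\frac{2c^2\,\eta_c\ell'(\eta_c)}{(c-1)(c-2)}\le\ell'(\tfrac3{16})<1.31,$$
because the last fraction decreases with $c$. By the mean value theorem, all slopes of $z$ to the left of $\eta_4$ are at most $0.66$ in absolute value. Finally, $z_4-z_2-0.66/16<0.051$ and $1-z_2<0.132$. These facts give (*ii*). ■

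We now fix a number $\lambda\ge0$, which will serve as a Lagrange multiplier, and we put
$$\bar\mu(y):=\min\{\mu(y),\lambda\},\qquad\bar z(y):=e^{-\bar\mu(y)/2}=\max\{z(y),e^{-\lambda/2}\}.$$

**Lemma 3.2.** Let $0<y'<y\le1$, $\Delta:=y-y'$ and $h:=|\bar z(y)-\bar z(y')|$. Then
$$\sigma(y,y')\,\bar z(y)\bar z(y')>2.1h^2+\Delta h-1.3\,(2y-1)_+\,h,$$
where $(\cdot)_+$ denotes the positive part.

*Proof:* First suppose that $y\le\frac12$. Passing from $z$ to $\bar z$ cannot decrease the left side or increase $h$. So in the first three cases we may work with $z$. We write $z':=z(y')$.

*Case 1: $y\le\frac14$.* We have $z(y)\gamma(y)\ge z_2\gamma(\frac14)>\frac12$ and $z'\ge0.868+h$. By Lemma 2.2, it suffices to show that
$$K:=\frac{2.1h^2+\Delta h}{0.868+h}\le\frac{\Delta(1-\Delta)}2.$$
As $K$ increases with $h$, we may replace $h$ by any of the bounds in Lemma 3.1(*ii*).

- For $\Delta\le\frac1{36}$, the first bound gives $K\le17.1\Delta^2\le0.475\Delta$, which suffices.
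- For $\frac1{36}\le\Delta\le\frac18$, take $h=0.051+0.66\Delta$. Then $K$ is a linear function plus a positive multiple of $1/(0.868+h)$, so it is convex in $\Delta$. Its endpoint values are below $0.0129$ and $0.0541$. Those of the concave right side exceed $0.0135$ and $0.0546$.
- For $\frac18\le\Delta\le\frac14$, the third bound gives $K\le0.0366+0.132\Delta$. The endpoint values, $0.0531$ and $0.0696$, are below $\frac7{128}$ and $\frac3{32}$.

*Case 2: $\frac14\le y'<y\le\frac12$.* Here $h=0.04\Delta$, so $2.1h^2+\Delta h<0.03\Delta$. By Lemma 2.2, the left side is at least $\frac13\cdot\frac\Delta2\cdot\frac34=\Delta/8$.

*Case 3: $y'<\frac14<y\le\frac12$.* Fix $y'$, and put $\Delta_0:=\frac14-y'$ and $h_1:=\max\{z'-z_2,\,0.01\}$. As $y$ ranges over $[\frac14,\frac12]$, we have $h=|z'-z_2-0.04(y-\frac14)|\le h_1$. It therefore suffices to show that
$$2.1h^2+\Delta_0h+(y-\tfrac14)h_1<\sigma(y,y')\,z_2z'.$$
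The left side is convex in $y$ and the right side is concave, so we need only check the endpoints. Case 1 covers $y=\frac14$. At $y=\frac12$ we have $h\le h/z'\le0.122$ and $h_1/z'\le0.132$. Since $z_2\gamma(\frac12)>0.394$, it is enough that
$$0.0643+0.122\Delta_0<0.394\,(\tfrac14+\Delta_0)(\tfrac34-\Delta_0).$$
This holds at $\Delta_0=0$ and at $\Delta_0=\frac14$, and hence in between.

*Case 4: $y>\frac12$.* We return to $\bar z$. If $h=0$, then the claim follows from $\sigma>0$. Otherwise $y'<\frac12$, and concavity gives $\sigma(y,y')\ge(2-2y)\sigma(\frac12,y')$. As $\bar z(y)=\bar z(\frac12)$, the previous cases show that the left side is at least
$$(2-2y)\big(2.1h^2+(\tfrac12-y')h\big)=2.1h^2+\Delta h-(2y-1)(2.1h+1-y')h.$$
Finally, $2.1h+1<1.3$. ■

The next lemma will provide the weight of a row.

**Lemma 3.3.** Let $\tau>0$. Let $Y$ and $Y'$ be independent copies of a random variable taking finitely many values in $(0,1/(1+\tau)]$, and let $Z:=\bar z(Y)$ and $Z':=\bar z(Y')$. Put
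$$R:=\tau E[Z^2]-\tau^2E[\kappa(Y,Y')ZZ'],\qquad T:=\tau-\tau^2E[Y],\qquad\nu:=E[\bar\mu(Y)].$$
Then there is a number $w$, with $0<w\le e^\lambda$, such that
$$wR-\log w\le T-\nu,$$
and the inequality is strict unless $Y$ is constant.

*Proof:* Let $h:=|Z-Z'|$, $\Delta:=|Y-Y'|$ and $Y^*:=\max\{Y,Y'\}$. The geometric mean of $Z^2$ is $e^{-\nu}$, so $\frac34<e^{-\nu}\le E[Z]^2$.

For $\theta\ge0.868$ we have $\log\theta\ge(\theta-1)-0.55(\theta-1)^2$. Taking $\theta=Z/E[Z]$, we find that
$$\frac{e^{-\nu}}{E[Z]^2}=\exp(2E[\log\theta])\ge1-1.1\,\frac{\operatorname{Var}Z}{E[Z]^2}.$$
Since $\operatorname{Var}Z=\frac12E[h^2]$, this gives
$$E[Z^2]\le e^{-\nu}+1.05\,E[h^2].$$
Next, $\operatorname{Cov}(Y,Z)\ge-\frac12E[\Delta h]$ and $E[Z]\le1$. Hence, by Lemma 3.2,
$$\begin{aligned}E[\kappa ZZ']&=E[YZ]E[Z]+\tfrac12E[\sigma ZZ']\\&\ge e^{-\nu}E[Y]-\tfrac12E[\Delta h]+\tfrac12E[\sigma ZZ']\\&\ge e^{-\nu}E[Y]+1.05\,E[h^2]-0.65\,E[(2Y^*-1)_+h].\end{aligned}$$
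Therefore
$$R\le e^{-\nu}T+1.05\,\tau(1-\tau)E[h^2]+0.65\,\tau^2E[(2Y^*-1)_+h],\tag{8}$$
with strict inequality unless $Y$ is constant.

If $\tau\ge1$, then $Y^*\le\frac12$. So (8) gives $R\le e^{-\nu}T$, and we take $w:=e^\nu$.

Suppose that $\tau<1$. Since $(1+\tau)Y^*\le1$, we have $2Y^*-1\le(1-\tau)Y^*$ and $\tau Y^*\le\frac12$. So (8) gives
$$e^\nu R\le T+(1-\tau)\varepsilon,\qquad\text{where}\quad\varepsilon:=\tfrac43\,\tau\,E\big[(1.05h+0.65Y^*)h\big].$$
We bound $\varepsilon$ in two ways, using $h\le0.132$ both times. First,
$$2h\le|\bar\mu(Y)-\bar\mu(Y')|\le(\lambda-\bar\mu(Y))+(\lambda-\bar\mu(Y')).$$
Thus $E[h]\le\lambda-\nu$, and $\varepsilon\le\frac43(0.139+0.325)E[h]\le0.62(\lambda-\nu)$. Second, Lemma 3.1(*i*) gives $h\le\max\{1-Z,1-Z'\}\le0.57Y^*$. With $\rho:=\tau E[Y]\le\frac12$, this yields $\varepsilon\le\frac43(1.25)(0.132)(2\rho)=0.44\rho$.

Let $\omega:=1.5\varepsilon$ and $w:=e^{\nu+\omega}$. Then $w\le e^\lambda$ and $\omega\le\min\{\rho,0.33\}$. Consequently $\varepsilon e^\omega\le\omega$ and $(1-\rho)(e^\omega-1)\le(1-\rho)(1+\omega)\omega\le\omega$. As $T=\tau(1-\rho)$, we conclude that
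$$wR-\log w-(T-\nu)\le\tau(1-\rho)(e^\omega-1)+(1-\tau)\varepsilon e^\omega-\omega\le0.\qquad■$$

Our last lemma bounds the contribution of a column. For positive integers $c$, define
$$G_\lambda(c):=\max_{1\le\xi\le c}\big\{\phi(c,\xi)-\lambda(\xi-1)\big\}.$$

**Lemma 3.4.** Let $c\ge2$ be an integer, let $u:=1/(c-1)$, and let $0<\hat y\le y\le1-1/c$. Put
$$\xi:=\hat y/\eta_c,\qquad\Theta:=\log(c-1)+u\big(\ell(y)+1-y/\hat y\big).$$
Then $\Theta+\bar\mu(y)(1-\xi)\le G_\lambda(c)$, and the inequality is strict if $\hat y<y$.

*Proof:* By concavity and (3), $\ell(y)-\ell(\hat y)\le\frac12(y/\hat y-1)$. Hence
$$\Theta\le\log(c-1)+u\,\ell(\hat y),\tag{9}$$
strictly if $\hat y<y$. If $\xi>1$ and $\bar\mu(y)=\lambda$, then we are done, because $\xi\le c$ and the right side of (9) is $\phi(c,\xi)$. In all other situations $\bar\mu(y)(1-\xi)\le\mu(y)(1-\xi)$. So it suffices to prove that
$$\Omega:=\Theta+\mu(y)(1-\xi)-\phi(c,1)$$
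is nonpositive, and is negative if $\hat y<y$.

*Case 1: $c=2$ and $y>\frac14$.* Here $\partial\Omega/\partial\hat y=y/\hat y^2-4\mu(y)\ge2-4\mu_2>0$, so we may take $\hat y=y$. Let $\delta:=y-\frac14$. On $(0,\frac12]$ we have $\ell''\le\ell''(\frac12)=16\log2-12<-0.9$. Also, $\mu(y)\ge\mu_2-0.08\delta/z_2\ge\mu_2-0.1\delta$. Thus
$$\Omega=\ell(y)-\ell(\tfrac14)-4\delta\mu(y)\le-0.45\delta^2+0.4\delta^2<0.$$

*Case 2: Case 1 does not apply, and either $y\le\eta_c$ or $\hat y\ge\eta_c$.* By (9) and the tangent to $\ell$ at $\eta_c$,
$$\Omega\le\big(\mu_c-\mu(y)\big)(\xi-1),$$
strictly if $\hat y<y$. If $y\le\eta_c$, then $\mu(y)\le\mu_c$ and $\xi\le1$. If $\hat y\ge\eta_c$, then $\mu(y)\ge\mu_c$ and $\xi\ge1$. Either way, the product is nonpositive.

*Case 3: $\hat y<\eta_c<y$.* Let $\theta:=y/\eta_c$, so that $\xi<1<\theta$. We use the same tangent, together with $\mu_c\le u/2$ and $\theta/\xi-1\ge(\theta-1)+\theta(1-\xi)$:
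$$\Omega\le\mu_c(\theta-1)-u(\theta/\xi-1)+\mu(y)(1-\xi)\le(1-\xi)\big(\mu(y)-\tfrac12u(3\theta-1)\big).$$
Note that $u\theta=(1+u)^2y$. If $y\le\frac16$, then $\frac12u(3\theta-1)>u\theta>y$. If $y>\frac16$, then $\frac12u(3\theta-1)\ge1.5y+u(3y-\frac12)>1.5y$. In both cases Lemma 3.1(*i*) gives $\Omega<0$. ■

We call a zero-one matrix a *Steiner sum* if, after deleting zero rows and permuting rows and columns, it is a direct sum of blocks, each of which is a Steiner system or a single column of ones. The *ratio* of a column is the number of rows of its block divided by the number of columns of its block. We can now prove the main result.

**Proposition 3.5.** Let $X$ be an $s\times m$ zero-one matrix with $s\ge m$ and positive column sums $c_1,\dots,c_m$. Then
$$\log\det(X^TX)\le\mathcal B(c_1,\dots,c_m;s).$$
Equality holds if and only if $X$ is a Steiner sum whose column ratios attain the maximum defining $\mathcal B$.

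*Proof:* The column ratios $\xi_j$ of a Steiner sum are feasible for that maximum, and $\log\det D=\sum_j\phi(c_j,\xi_j)$ by (1). So it remains to prove the inequality, and to show that equality forces a Steiner sum. We may assume that $D$ is nonsingular. Since $\mathcal B$ is nondecreasing in $s$, we may also assume that $X$ has no zero row.

Suppose that $c_j=1$. Deleting column $j$, and the row that contains its one, leaves $\det D$ unchanged. By (4), this deletion cannot increase $\mathcal B$, and it strictly decreases $\mathcal B$ if the row contains another one. Both claims then follow by induction on $m$. So we assume that every $c_j\ge2$.

By Lagrangian duality for a smooth concave function under linear constraints, we can choose $\lambda\ge0$ such that
$$\mathcal B=\lambda(s-m)+\sum_jG_\lambda(c_j).\tag{10}$$
Let $J_i$ be the support of row $i$, and let $N_j$ be the union of the sets $J_i$ that contain $j$. Define
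$$u_j:=\frac1{c_j-1},\qquad\tau_i:=\sum_{j\in J_i}u_j,\qquad\frac1{y_j}:=1+\sum_{l\in N_j}u_l,\qquad\frac1{\hat y_j}:=\sum_{i:\,j\in J_i}\tau_i.$$
As $c_ju_j=1+u_j$, we have $1/\hat y_j=1+u_j+\sum_{l\ne j}D_{jl}u_l$. The entries $D_{jl}$ are integers, so
$$\hat y_j\le y_j\le1-1/c_j.$$
Moreover, $\hat y_j=y_j$ only if $D_{jl}\le1$ for all $l\ne j$. We also have $y_j\le1/(1+\tau_i)$ for $j\in J_i$.

For each row $i$ we apply Lemma 3.3 with $\tau=\tau_i$, letting $Y=y_j$ with probability $u_j/\tau_i$ for $j\in J_i$. We obtain numbers $R_i$, $T_i$, $\nu_i$ and $w_i$. Let $W:=\operatorname{diag}(w_i)$. Since $w_i\le e^\lambda$, any $m$ of the $w_i$ have product at least $e^{-\lambda(s-m)}\prod_iw_i$. The Cauchy–Binet formula therefore gives
$$\log\det D\le\log\det(X^TWX)+\lambda(s-m)-\sum_i\log w_i.$$
Next, we apply Lemma 2.1 to the matrix $A_{jl}:=\bar z(y_j)\bar z(y_l)(X^TWX)_{jl}$. Its sets $N_j$ are the ones just defined, and we get
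$$\log\det(X^TWX)\le\sum_j\big(\log(c_j-1)+u_j\ell(y_j)-1+\bar\mu(y_j)\big)+\sum_iw_iR_i.$$
By Lemma 3.3, $w_iR_i-\log w_i\le T_i-\nu_i$. We sum $T_i$ and $\nu_i$ column by column. With $\xi_j:=\hat y_j/\eta_{c_j}=u_jc_j^2\hat y_j$, we have
$$\sum_iT_i=\sum_j\Big(1+u_j-\frac{u_jy_j}{\hat y_j}\Big),\qquad\sum_i\nu_i=\sum_j\bar\mu(y_j)u_j\sum_{i:\,j\in J_i}\frac1{\tau_i}\ge\sum_j\bar\mu(y_j)\xi_j,\tag{11}$$
where the last step is the Cauchy–Schwarz inequality. Altogether,
$$\log\det D\le\lambda(s-m)+\sum_j\Big(\log(c_j-1)+u_j\big(\ell(y_j)+1-y_j/\hat y_j\big)+\bar\mu(y_j)(1-\xi_j)\Big).$$
By Lemma 3.4 and (10), the right side is at most $\mathcal B$.

Now suppose that equality holds. If $\lambda=0$, then $\det D=\prod_jc_j$. The columns then have disjoint supports, so $X$ is a Steiner sum.

If $\lambda>0$, join two columns when they have a one in a common row, and consider a connected component of the resulting graph. Equality in Lemma 3.3 makes $y_j$ constant on the component. Equality in Lemma 3.4 gives $\hat y_j=y_j$, so no two columns share two rows. Since $\bar\mu>0$, equality in (11) makes $\tau_i$ equal to a constant $\tau$ on the rows of the component. Hence $c_j=1/(\tau y_j)$ is a constant $c$, and every row of the component has $\tau(c-1)$ ones. Finally, equality in Lemma 2.1 shows that adjacent columns have the same set $N_j$, so every two columns of the component share a row. The component is therefore a single column or a Steiner system. ■

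Let $g(1):=1$, and for $k\ge2$ let
$$g(k):=e^{\phi(k,1)/2}=\Big(k\,(k-1)^{k(k-1)/2}\Big)^{1/(k^2-k+1)}.$$
Thus $g(2)=2^{1/3}$, $g(3)=24^{1/7}$, and $\sqrt{k-1}<g(k)<\sqrt k$ for $k\ge2$.

**Proposition 3.6.** If $X$ is a square zero-one matrix with positive row sums $k_1,\dots,k_m$, then
$$|\det X|\le\prod_{i=1}^m g(k_i).$$
Equality holds if and only if, up to permutations of rows and columns, $X$ is a direct sum of projective planes and $1\times1$ blocks. The planes need not have the same order.

*Proof:* Apply Proposition 3.5 to $X^T$. When $s=m$, the only feasible point has every $\xi_j=1$. ■

## 4. D-Optimal Designs.

We now let the column sums vary and restrict only their total. The following lemma shows that the bound is largest when they are as equal as possible.

**Lemma 4.1.** Let $n\ge2$ be an integer, let $1\le\xi_-\le n-1$ and $1\le\xi_+\le n+1$, and let $\bar\xi:=(\xi_-+\xi_+)/2$. Then
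$$\phi(n-1,\xi_-)+\phi(n+1,\xi_+)<2\phi(n,\bar\xi).$$

*Proof:* Both $1-t$ and $1/p_t$ are nonincreasing in $t$. Chebyshev's integral inequality, for the measure $2(1-t)\,dt$, gives $\int(1-t)^2p_t^{-1}dt\ge\frac23\ell'$. By (2) and the Cauchy–Schwarz inequality,
$$-\ell''\ge3\Big(\int\frac{(1-t)^2}{p_t}\,dt\Big)^2\ge\tfrac43\,\ell'^2.\tag{12}$$

Suppose first that $n\ge5$. We parametrize the segment from $(n-1,\xi_-)$ to $(n+1,\xi_+)$ by its first coordinate $c$. Put $q:=c-1$, $y:=q\xi/c^2$ and $\alpha:=d(\log y)/dc$. Because $\xi$ is linear in $c$,
$$\alpha^2+\frac{d\alpha}{dc}=-2\alpha\Big(\frac2c-\frac1q\Big)-\frac2{q^2c^2}.$$
Writing $\psi:=y\ell'(y)$ and using (12), we find that along the segment
$$\frac{d^2\phi}{dc^2}=-\frac1{q^2}+\frac{2\ell(y)}{q^3}+\frac1q\Big(y^2\ell''(y)\alpha^2-\frac{4\psi\alpha}c-\frac{2\psi}{q^2c^2}\Big)\le-\frac1{q^2}+\frac{2\ell(y)}{q^3}+\frac3{qc^2}.$$
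For $c\ge5$ this is negative, since $\ell\le1$ and $2/q+3q/c^2\le0.98$. That settles $n\ge6$.

For $n=5$ we have $\ell(y)\le\ell(\frac56)<0.92$ on the segment. So $d^2\phi/dc^2\le H''(q)$, where
$$H(q):=\log q+0.92/q-3q\log(1+1/q).$$
The claim follows from $H(3)+H(5)-2H(4)\approx-0.0024<0$.

Now let $n\le4$. Let $\alpha_n$ be the slope of $\phi(n-1,\cdot)$ at $n-1$, so that $\alpha_3\approx0.19315$ and $\alpha_4\approx0.07213$. For $n=2$, where $\xi_-=1$, put $\alpha_2:=\mu_3$. In each case $\alpha_n\ge\mu_{n+1}$. The tangents at $\xi_-=n-1$ and $\xi_+=1$ therefore bound the left side of the lemma by
$$L(\bar\xi):=\log(n-1)+\phi(n+1,1)+\min\big\{\alpha_n(2\bar\xi-n),\ \mu_{n+1}(2\bar\xi-n)\big\}.$$
The function $L$ is linear on each side of $n/2$, and $\phi(n,\cdot)$ is concave. We compare them at the following points.

| $n$ | $\bar\xi$ | $L(\bar\xi)$ | $2\phi(n,\bar\xi)$ |
|---|---|---|---|
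| 2 | 1 | 0.9080 | 0.9242 |
| 2 | 2 | 1.1748 | 1.3863 |
| 3 | 1 | 1.7274 | 1.8160 |
| 3 | 3/2 | 1.9205 | 1.9356 |
| 3 | 3 | 2.1652 | 2.1972 |
| 4 | 1 | 2.4279 | 2.4548 |
| 4 | 2 | 2.5722 | 2.5896 |
| 4 | 16/5 | 2.7072 | 2.7081 |

This leaves only $n=4$ with $\bar\xi>16/5$. There $2\phi(4,\bar\xi)>2\phi(4,\frac{16}5)=\log15$, while the left side of the lemma is at most $\log15$ by (4). ■

**Proposition 4.2.** Let $X$ be an $s\times m$ zero-one matrix with $s\ge m$.

(*i*) Suppose that $X$ has at most $rm+n$ ones, where $r\ge1$ and $0\le n<m$ are integers. Let $c^*$ have $n$ entries equal to $r+1$ and $m-n$ entries equal to $r$. Then $\det(X^TX)\le\exp\mathcal B(c^*;s)$.

(*ii*) Suppose that $X$ has at most $rm$ ones, where $r$ is an integer and $s<rm$. Put $k:=rm/s$ and $v:=r(k-1)+1$. Then
$$\det(X^TX)\le\big(rk\,(r-1)^{v-1}\big)^{m/v}.$$
Equality holds if and only if $k$ is an integer and, up to permutations of rows and columns, $X$ is a direct sum of Steiner systems $S(2,k,v)$.

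*Proof:* We may assume that $D$ is nonsingular. Choose $\lambda\ge0$ so that (10) holds for $c^*$. On the positive integers, $G_\lambda$ is strictly increasing by (4) and strictly concave by Lemma 4.1. Proposition 3.5 and weak duality now give
$$\log\det D\le\mathcal B(c_1,\dots,c_m;s)\le\lambda(s-m)+\sum_jG_\lambda(c_j)\le\lambda(s-m)+\sum_jG_\lambda(c^*_j)=\mathcal B(c^*;s).$$
This proves (*i*). Equality requires the column sums to be a permutation of $c^*$.

In (*ii*), every $c^*_j$ equals $r$. The maximum defining $\mathcal B(c^*;s)$ is attained only when every $\xi_j=s/m=r/k$, and its value $m\phi(r,r/k)$ is the logarithm of the stated bound. By Proposition 3.5, equality holds exactly for the Steiner sums in which every column has sum $r$ and ratio $r/k<r$. These are the direct sums of systems $S(2,k,v)$. ■

**Example 4.3. Two Ones per Run.** Let $r\ge2$, let $r+1$ divide $m$, and let $s=rm/2$. The system $S(2,2,r+1)$ is the complete graph on $r+1$ vertices. Hence a disjoint union of such graphs is D-optimal, with
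$$\det D=\big(2r(r-1)^r\big)^{m/(r+1)}.$$
Up to relabeling, it is the only optimal design with at most $2s$ ones. The competitors may have unequal replication, repeated runs, and runs of any size. For $r=2$ we recover the value $4^{m/3}$ of Ko, Lee and Wayne. For larger $r$ we obtain the D-optimality, in our model, of the designs considered by Mukerjee. ■

**Example 4.4. A Balance of Limited Capacity.** Fix $k\ge3$. Wilson (1975) proved that $S(2,k,v)$ exists for all sufficiently large $v$ such that $k-1$ divides $v-1$ and $k(k-1)$ divides $v(v-1)$. For such a $v$, let $m$ be any multiple of $v$, and let $s=m(v-1)/(k(k-1))$. Suppose that each weighing can involve at most $k$ objects. By Proposition 4.2(*ii*), the D-optimal designs are exactly those that split the objects into groups of $v$ and weigh each group according to a system $S(2,k,v)$. ■

**Example 4.5. Saturated Designs.** For $s=m$, Proposition 4.2(*i*) says that a matrix with at most $rm+n$ ones has
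$$|\det X|\le g(r)^{m-n}g(r+1)^n.$$
The case $r=3$, $n=0$ is the bound $24^{m/7}$ conjectured by Bruhn and Rautenbach. For $4m$ ones we obtain approximately $1.8472^m$, where Scheinerman obtained $1.9759^m$. If a projective plane of order $k-1$ exists, then $g(k)^m$ is attained, with all row sums $k$, whenever $k^2-k+1$ divides $m$. This answers Scheinerman's question on the growth rate for every such $k$. ■

The bounds are not attained for all values of the parameters. For dense square matrices, Ryser's bound can be much smaller than ours. We do not know the optimal designs when the required Steiner systems fail to exist.

## 5. Computational Complexity.

In the formulation of Ko, Lee and Wayne, $s$ points are to be selected from a list, some of them being fixed in advance. For zero-one lists, our results bound every subproblem of a branch-and-bound search. We complete the fixed points with the eligible points having the most ones, and we apply Proposition 4.2(*i*) to the resulting total. When $s=m$, we can instead apply Proposition 3.6 to the resulting row sums. Neither bound requires the fixed points to have full rank.

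Although the bounds are easy to evaluate, it is hard to decide whether a given list attains them. We use the following result.

**Proposition 5.1.** (Kirkpatrick and Hell (1983)). For each fixed $v\ge3$, it is NP-complete to decide whether the vertices of a graph can be partitioned into cliques of size $v$.

The reduction below is that of Ko, Lee and Wayne, with Proposition 4.2 in place of their analysis of triangles.

**Proposition 5.2.** Fix $v>k\ge2$ such that $S(2,k,v)$ exists, and let $r:=(v-1)/(k-1)$. Given a list of points of $\{0,1\}^m$, each having $k$ ones, where $v$ divides $m$, it is NP-complete to decide whether some $s=rm/k$ of them attain the bound of Proposition 4.2(*ii*).

*Proof:* Membership in NP is clear. Given a graph on $m$ vertices, we list the incidence vectors of its cliques of size $k$. By Proposition 4.2(*ii*), a selection attains the bound exactly when it is a direct sum of systems $S(2,k,v)$. Every pair of points of such a system lies in a listed clique, so the systems partition the graph into cliques of size $v$. Conversely, given such a partition, we place a copy of $S(2,k,v)$ on each part. The result follows from Proposition 5.1. ■
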